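# Minimal solid angle spread in the probability simplex for sections of every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bauschke and DiBerardino found the smallest angle subtended at the origin by a chord of the probability simplex in $\mathbb R^n$ through the uniform distribution. We replace the chord by a section of dimension $d$ and the angle by the solid angle. For all $n$ above an absolute constant, and simultaneously for all $d$, we determine the exact minimum and all minimizers. A consequence for least squares is included.

## 1 Introduction

We work in Euclidean space $\mathbb R^n$ with $n\ge3$, and write
$$\Delta_n:=\{p\in\mathbb R^n_+ \mid p_1+\dots+p_n=1\},\qquad \mathbf 1:=(1,\dots,1),\qquad u:=\tfrac1n\mathbf 1 .$$
We also fix
$$d\in\{1,\dots,n-1\}\quad\text{and}\quad k:=d+1 .$$
A *central section* is a set $\Sigma=\Delta_n\cap(u+E)$, where $E\subseteq\mathbf 1^\perp$ is a linear subspace of dimension $d$. Its *spread* $\measuredangle(\Sigma)$ is the $d$-dimensional spherical volume of $\{p/\|p\| \mid p\in\Sigma\}$. Our subject is the problem
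$$\text{minimize }\ \measuredangle(\Sigma)\ \text{ over all central sections of dimension } d. \tag{P}$$

Call $\Sigma$ *face-parallel* if it is obtained by fixing $n-k$ coordinates at $1/n$. Up to a permutation, its vertices are then $\frac1n(k,0,\dots,0,1,\dots,1),\ \dots,\ \frac1n(0,\dots,0,k,1,\dots,1)$. Hence its spread, which we denote by $\alpha_{n,d}$, is the volume of the regular spherical $d$-simplex with edge length
$$\arccos\Big(\frac{n-k}{n-k+k^2}\Big).$$

**Theorem 1.1.** *There is an absolute constant $n_0$ with the following property. Let $\Sigma$ be a central section of any dimension $d$. Suppose that* (i) *$\Sigma$ is a simplex, or* (ii) *$n\ge n_0$. Then*
$$\measuredangle(\Sigma)\ge\alpha_{n,d},$$
*with equality if and only if $\Sigma$ is face-parallel.*

A chord is a simplex, and $\alpha_{n,1}=\arccos\frac{n-2}{n+2}$. So the case $d=1$ is the main theorem of Bauschke and DiBerardino [5]. Theorem 1.1 solves (P) for all but finitely many pairs $(n,d)$. The proof gives no numerical value for $n_0$, and we leave open the pairs with $n<n_0$ and $2\le d\le n-2$.

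The nearest work on higher-dimensional sections concerns Euclidean volume. Webb [17] found the largest central hyperplane sections. Tang [15] bounded the smallest ones up to a factor $1-o(1)$, and Ambrus and Gárgyán [1] proved that they are parallel to a facet. Estimates in arbitrary codimension are in [4]. These results do not decide (P), because the spread is a weighted volume, and the weight varies exponentially when $d$ is comparable to $n$. Part (i) is a short deduction from a theorem of Mulgund [13]. The substance of the paper is part (ii), in which the section may have any number of facets.

We write the spread as an average of Gaussian integrals, and bound these by comparison with gamma densities. We then use the bound to show that a minimizer must be a simplex.

Section 2 lists known tools, and Section 3 reformulates (P). The Gaussian bound is proved in Sections 4 and 5. Section 6 treats simplices. Part (ii) is proved in Section 7 for fixed $d$ and in Section 8 for large $d$. Section 9 contains the application.

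We write $|\cdot|$ for volume. The letters $c,C$ denote positive absolute constants that may change from line to line. *Centered* means having mean zero.

## 2 Auxiliary results

**Fact 2.1** (Brascamp–Lieb inequality, in Ball's form [3]). *Let $\omega_j$ be unit vectors and $c_j>0$, with $\sum c_j\omega_j\omega_j^T=I$. Then $\int\prod h_j(\langle\omega_j,z\rangle)^{c_j}dz\le\prod(\int h_j)^{c_j}$ for integrable $h_j\ge0$.*

**Fact 2.2** (Mulgund [13, Theorem 1.1]). *Let $B\subset\mathbb R^d$ be a ball with center $0$. An intersection of at most $d+1$ halfspaces containing $B$ has standard Gaussian measure at least that of a regular simplex circumscribed about $B$.*

**Fact 2.3** (see [14], [11], [7], [2], [10], respectively).

(a) *Marginals and weak limits of log-concave measures are log-concave.*

(b) *A centered log-concave density on $\mathbb R^m$ with covariance $I$ is at most $C_m$ everywhere, and at least $1/C_m$ on the ball of radius $1/C_m$ about $0$.*

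(c) *Every sequence of such densities has a subsequence converging weakly to such a density. The convergence is pointwise off the boundary of the support of the limit.*

(d) *If log-concave functions on $\mathbb R$ converge almost everywhere to a function with finite positive integral, then their integrals converge to its integral.*

(e) *A centered log-concave density on $[-a,\infty)$ has variance at most $a^2$.*

We also use Binet's function
$$\mu(x):=\log\Gamma(x)-(x-\tfrac12)\log x+x-\tfrac12\log2\pi=2\int_0^\infty\frac{\arctan(y/x)}{e^{2\pi y}-1}\,dy .$$

**Lemma 2.4.** *The derivative of $r\mapsto\mu(1/r)$ lies in $[0.077,\frac1{12}]$ for $0<r\le1$. The function $\psi(r):=r\mu(1/r)$ is convex, and $\psi(0+)=0$. The function $\Theta(x):=\frac12\log x+\mu(x)$ is concave, and $0\le x\Theta'(x)\le\frac12$.*

*Proof.* As functions of $r\ge0$, $\arctan(yr)$ is concave and $r\arctan(yr)$ is convex. The derivative of $\mu(1/r)$ equals $\frac1{12}$ at $0$ and $0.0772\ldots$ at $1$. Finally, $\Theta''(x)=\sum_{i\ge1}(x+i)^{-2}-1/x<0$, $\Theta(\infty)=\infty$, and $\mu'<0$. ∎

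## 3 Writing the spread as an integral

A *frame* in a $d$-dimensional Euclidean space is a family $v=(v_1,\dots,v_N)$ with $\sum v_jv_j^T=I$. Put
$$\sigma_j:=\|v_j\|^2,\qquad D(v):=\sum\sigma_j(1-\sigma_j),\qquad K(v):=\{x\mid\langle v_j,x\rangle\ge-1\text{ for all }j\}.$$
Then $\sigma_j\le1$ and $\sum\sigma_j=d$. We use the notation $K(\cdot)$ for other families of vectors too.

The isometry $x\mapsto(\langle v_j,x\rangle)_j$ identifies the space with a subspace $E\subseteq\mathbb R^N$. It identifies $v_j$ with the projection onto $E$ of the $j$th coordinate vector. We set $F:=E^\perp$ and $m:=N-d$, and let $Q$ be the projection onto $F$.

A central section has the form $\Sigma=\frac1n(\mathbf 1+K)$, where $K=K(v)$ and $N=n$. If it is face-parallel, then $K$ is an orthogonal image of
$$S:=k\Delta_k-\mathbf 1 .$$
This regular simplex has inradius $\sqrt{k/d}$ and volume $|S|=k^{k-1/2}/d!=e^{d+\mu(1)-\mu(k)}$. Central projection gives
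$$\measuredangle(\Sigma)=n^{-d/2}\,\Omega(K),\qquad\text{where}\quad \Omega(K):=\int_K\big(1+\|x\|^2/n\big)^{-k/2}dx .$$
So we must compare $\Omega(K)$ with $\Omega(S)$. Let $\tau$ be the probability measure on $(0,\infty)$ with density proportional to $t^de^{-nt^2/2}$. Then
$$\Omega(K)=\int Z_t(K)\,d\tau(t),\qquad\text{where}\quad Z_t(K):=\int_Ke^{-t^2\|x\|^2/2}dx. \tag{3.1}$$
Moreover, $Z_t(K(v))=\int_E\prod f_t(x_j)\,dx$, where
$$f_t(y):=e^{-t^2y^2/2}\,1_{[-1,\infty)}(y).$$

For $h\ge0$ on $\mathbb R$, define
$$\mathcal I(h):=\inf_{s\in\mathbb R}\int h(y)e^{-sy}dy,\qquad\text{and set}\qquad A_t:=\mathcal I(f_t),\quad t_0:=\sqrt{2/3}.$$
Note that $A_t\le A_0=e$.

## 4 Comparing a truncated Gaussian with a gamma density

For $\kappa\ge1$ and $b>0$, let
$$g(y):=g_{\kappa,b}(y):=(1+y/b)^{\kappa-1}e^{-(\kappa-1)y/b}\,1_{(-b,\infty)}(y).$$
This function is log-concave and at most $1$. The infimum defining $\mathcal I(g)$ is attained at $s=1/b$, and
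$$\mathcal I(g)=b\sqrt{2\pi/\kappa}\;e^{\mu(\kappa)}. \tag{4.1}$$
Centering by exponential factors, which $\mathcal I$ encodes, also plays a role in [12].

**Lemma 4.1.** *Let $0\le t\le t_0$. There are $\kappa\in[1,4]$ and $b\ge1$ such that $\mathcal I(g)=A_t$ and*
$$\mathcal I(f_th)\ge\mathcal I(gh)$$
*for every log-concave $h\colon\mathbb R\to\mathbb R_+$ that is positive near $0$.*

*Proof.* For $t=0$ take $\kappa=b=1$. Otherwise write $f:=f_t$ and $\beta:=t^2\in(0,\frac23]$.

*Step 1: the parameters.* The function
$$G(x):=\frac{x-\log(1+x)}{x^2}=\int_0^1\frac{r\,dr}{1+rx}$$
is convex and decreasing. For $b\in[1,\frac53]$ put
$$\varrho:=\frac1{2G(1/b)}\in[1.38,1.63],\qquad \kappa:=1+\varrho\beta b^2\le1+4\beta .$$
For $y>-1$ we then have
$$R(y):=\log\frac{f(y)}{g(y)}=y^2\chi(y),\qquad\chi(y):=\beta\big(\varrho\,G(y/b)-\tfrac12\big).$$
Here $\chi$ is convex and strictly decreasing, $\chi(1)=0$, and $\chi(0)\le\frac14$.

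Let $b=1$, and let $Y$ have the centered density $g(y)e^{-y}/\mathcal I(g)$. Then
$$\mathbb ER(Y)=(\kappa-1)\big(\tfrac1{2\kappa}-\mu'(\kappa)\big)-\tfrac\beta{2\kappa}>0 .$$
Jensen's inequality gives $\mathcal I(f)\ge\mathcal I(g)e^{\mathbb ER(Y)}>\mathcal I(g)$.

Let $b=\frac53$. By (4.1), $\mathcal I(g)^2>50\pi/(9(1+4\beta))$. If $\beta\le\frac13$, this exceeds $e^2\ge\mathcal I(f)^2$. If $\frac13\le\beta\le\frac23$, the choice $s=\beta$ gives $\mathcal I(f)^2\le\pi e^\beta/(2\beta)$. The inequality $9e^\beta(1+4\beta)\le100\beta$ holds at both ends of this range, hence throughout by convexity. So $\mathcal I(g)>\mathcal I(f)$ in both cases.

We can therefore fix $b\in(1,\frac53)$ with $\mathcal I(g)=\mathcal I(f)$.

*Step 2: indicators of intervals.* For $J=[-a,B]$ with $0<a\le b$ and $0<B\le\infty$, put
$$\delta(a,B):=\log\mathcal I(g1_J)-\log\mathcal I(f1_J).$$
We claim that $\delta\le0$. The function $\delta$ is continuous, vanishes at $(b,\infty)$, and is nondecreasing in $a\in[1,b]$. It tends to $0$ as $\varepsilon:=\min\{a,B\}\to0$. Indeed, along a subsequence $J/\varepsilon$ tends to an interval $J_*\neq\mathbb R$, and both infima, divided by $\varepsilon$, tend to $\mathcal I(1_{J_*})$.

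If the claim fails, then $\delta$ has a positive maximum at a point with either $a<1$, or $a=b$ and $B<\infty$. At this point, let
$$\nu\propto fe^{-sy}1_J\quad\text{and}\quad\nu_0\propto ge^{-s_0y}1_J$$
be the centered probability densities that realize the two infima. With $\ell:=s_0-s$, we have on the support of $\nu$
$$r(y):=\log\frac{\nu(y)}{\nu_0(y)}=R(y)+\delta+\ell y .$$
The derivatives of $\log\mathcal I$ with respect to $a$ and $B$ are the values of these densities at the endpoints. Hence $r(-a)=0$ if $a<1$, and $r(B)=0$ if $B<\infty$.

*Case 1: $a<1$ and $B<\infty$.* The two densities have the same mass and mean, so $r$ has two more zeros inside $J$. Four zeros are impossible, because $r'''<0$.

*Case 2: $a<1$ and $B=\infty$.* Integrating $\nu'$, $(y\nu)'$ and $((b+y)\nu_0)'$ over $J$ gives
$$s=\nu(-a)=\nu_0(-a),\qquad as=1-\beta\operatorname{Var}\nu,\qquad bs_0=1+(b-a)s .$$
Thus $b\ell=\beta\operatorname{Var}\nu\le\beta a^2$ by Fact 2.3(e). Since $R(-a)=\ell a-\delta<\beta a^3/b$, we get $\varrho G(-x)<\frac12+x$ for $x:=a/b$. But the power series of $G$, followed by the tangent at $x=\frac12$, gives
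$$\varrho G(-x)\ge1.38\big(\tfrac12+\tfrac x3+\tfrac{x^2}4+\tfrac{x^3}5\big)\ge1.38\big(\tfrac{31}{80}+\tfrac{11}{15}x\big)>\tfrac12+x .$$

In the remaining cases $a=b$. Equality of masses and means then gives
$$T:=\int_{-1}^B(1+y)(1-e^{-r})\,\nu\,dy=\int_{-b}^{-1}(1+y)\,\nu_0\,dy\le0 .$$
We show that $T>0$. Put $\lambda:=\chi(B)$. From $r(B)=0$ and $\delta>0$ we obtain
$$r(y)>y^2\chi(y)-\lambda By\qquad(-1\le y<B). \tag{4.2}$$

*Case 3: $a=b$ and $B\le1$.* Here $0\le\lambda\le\frac14$. Convexity and $\chi(1)=0$ give $\chi(y)-\lambda\ge\lambda(B-y)\ge\lambda^2(B-y)^2$. Put $z:=y(B-y)$, so that $\lambda z\ge-\frac12$. Then (4.2) yields
$$r>\lambda^2z^2-\lambda z\ge-\log(1+\lambda z).$$
With $x:=y+(1-B)/2$, it follows that
$$T>-\lambda\,\mathbb E_\nu[(1+y)(B-y)y]=\lambda\operatorname{Cov}_\nu(x^2,x).$$
The variable $x$ has density proportional to $e^{\zeta x-\beta x^2/2}$ on a symmetric interval, and $\zeta\ge0$ because $\mathbb Ex\ge0$. Its conditional mean given $|x|$ is $|x|\tanh(\zeta|x|)$, which is nondecreasing in $|x|$. So the covariance is nonnegative, and $T>0$.

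*Case 4: $a=b$ and $1<B<\infty$.* Now $\lambda<0$, and (4.2) gives $r>0$ on $[0,B)$. On $[-1,1]$ we have $R\ge0$, so $r(y)>\ell y$. If $\ell\le0$, then $r>0$ on $[-1,B)$ and $T>0$. If $\ell>0$, pairing $y$ with $-y$ gives
$$T>\int_0^1\nu(y)(1-e^{-\ell y})\big[1+y-(1-y)e^{(s+s_0)y}\big]dy .$$
Integration by parts gives $(1+B)\nu(B)=1-s-\beta\operatorname{Var}\nu$ and $(b+B)\nu_0(B)=1-bs_0$. Hence $s,s_0\le1$. Since $(1-y)e^{2y}\le1+y$, again $T>0$. This proves the claim.

*Step 3: general $h$.* We use the extreme point method of Fradelizi and Guédon [8]. First let $h$ be supported in a compact interval $J\subset(-b,\infty)$. Let $\mathcal P$ consist of the point mass at $0$ and all centered probability densities $g\tilde h$ on $J$ with $\tilde h$ log-concave. This set is weakly compact.

After multiplying $h$ by an exponential and a constant, we may assume $gh\in\mathcal P$, so that $\mathcal I(gh)=1$. It then suffices to show, for each $s$, that
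$$\int(f/g)\,e^{-sy}\,d\nu\ge1\qquad(\nu\in\mathcal P).$$
The left side is continuous on $\mathcal P$, because no member has an atom at $-1$. Minimize it, and then minimize the moments one after another. This gives a minimizer that is not a proper convex combination of two different members of $\mathcal P$.

At the point mass the value is $1$. Otherwise the minimizer is some $g\tilde h$. By the intermediate value theorem, there is an exponential $l(y)=\frac12\tilde h(0)e^{\zeta y}$ for which $g\min\{\tilde h,l\}$ is centered. Both terms of
$$\tilde h=\min\{\tilde h,l\}+(\tilde h-l)_+$$
are log-concave and positive near $0$. Extremality forces $\tilde h=2l$ on its support, and Step 2 applies.

Finally, exhaust $(-b,\infty)$ by compact intervals $J_i$. Then $\mathcal I(fh)\ge\mathcal I(gh1_{J_i})$. If $\mathcal I(fh)<\infty$, the minimizing values of $s$ on the right stay bounded. Fatou's lemma gives $\mathcal I(fh)\ge\mathcal I(gh)$. ∎

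## 5 Bounding the Gaussian integrals

For a positive semidefinite matrix $W$ with eigenvalues $\lambda_i$, put
$$\Psi_\kappa(W):=\sum_i\big(\mu(\kappa)-\mu(\kappa+\kappa\lambda_i)\big).$$

**Lemma 5.1.** *Let $v$ be a frame and $g=g_{\kappa,b}$. Let $W$ be a positive semidefinite $N\times N$ matrix with range in $F$ and $W_{jj}\le\sigma_j$ for all $j$. Then for every $s\in E$,*
$$\int_Ee^{\langle s,x\rangle}\prod g(x_j)\,dx\ge\mathcal I(g)^d\,e^{\Psi_\kappa(W)}. \tag{5.1}$$

*Proof.* By scaling, assume $b=1$. We first prove (5.1) for one particular $s$.

Let $P:=(\mathbf 1+E)\cap(0,\infty)^N$. The map $(p,\xi)\mapsto q:=(p_je^{\xi_j})_j$ is a bijection from $P\times F$ onto $(0,\infty)^N$. This is Birch's theorem [6]: $\xi$ is the unique minimizer over $F$ of $\sum(q_je^{-\xi_j}+\xi_j)$. Let $a_j$ be the $j$th column of $Q$, and let $M_p:=\sum p_ja_ja_j^T$, acting on $F$. The Jacobian of the map is $e^{\sum\xi_j}\det M_p$.

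Integrate the product of the gamma densities $\gamma(q_j):=g(q_j-1)e^{1-q_j}/\mathcal I(g)$ in these coordinates. Put $\varphi(y):=e^y-1-y$. Since $\sum\xi_j=\sum p_j\xi_j$, we get
$$1=\int_P\Phi(p)\prod\gamma(p_j)\,dp,\qquad\Phi(p):=\det M_p\int_Fe^{-\kappa\sum p_j\varphi(\xi_j)}d\xi. \tag{5.2}$$

Let $r_j:=\langle a_j,(\kappa M_p)^{-1}a_j\rangle$, and omit indices with $a_j=0$. Apply Fact 2.1 with $\omega_j=(\kappa r_jM_p)^{-1/2}a_j$ and $c_j=\kappa p_jr_j$. Because $\int e^{-\varphi(\sqrt r\,y)/r}dy=\sqrt{2\pi}\,e^{\mu(1/r)}$, we obtain
$$\log\Phi(p)\le\frac m2\log\frac{2\pi}\kappa+\frac12\log\det M_p+\sum\kappa p_j\psi(r_j).$$

On $F$, put $\Lambda:=I+W$, $b_j:=\Lambda^{1/2}a_j$ and $M:=\kappa\sum p_jb_jb_j^T$. Then $\|b_j\|^2=1-\sigma_j+W_{jj}\le1$ and $r_j=\langle b_j,M^{-1}b_j\rangle$. By Lemma 2.4 and Jensen's inequality, $\psi(r_j)\le\langle b_j,\psi(M^{-1})b_j\rangle$. So the last sum is at most $\operatorname{tr}\mu(M)$, and
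$$\log\Phi(p)\le\frac m2\log\frac{2\pi}\kappa-\frac12\log\det(\kappa\Lambda)+\operatorname{tr}\Theta(M).$$
The right side is concave in $p$. By (4.1), its tangent at $p=\mathbf 1$ gives
$$\Phi(p)\le\mathcal I(g)^m\,e^{-\Psi_\kappa(W)+\langle w,p-\mathbf 1\rangle},\qquad w_j:=\langle a_j,\kappa\Lambda\,\Theta'(\kappa\Lambda)a_j\rangle\in[0,\tfrac12].$$
Inserting this into (5.2) proves (5.1) for $s=\sum(w_j-1)v_j$.

Now let $s$ be arbitrary. For $z\in E$, append $L$ copies of $z/L$ to $v$. Multiply all vectors by $H^{-1/2}$, where $H:=I+zz^T/L$. This gives a frame. The matrix $W/\det H$, extended by zeros, satisfies the hypotheses for this frame. Since $g\le1$, the case already proved gives
$$(\det H)^{1/2}\int_Ee^{\langle s(z),x\rangle}\prod_{j\le N}g(x_j)\,dx\ge\mathcal I(g)^de^{\Psi_\kappa(W/\det H)} .$$
Here $s(z)=\sum_{j\le N}(w_j-1)v_j+(\bar w-1)z$, and the coefficients $w_j,\bar w\in[0,\frac12]$ depend continuously on $z$. The map
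$$z\mapsto\frac{s-\sum_{j\le N}(w_j-1)v_j}{\bar w-1}$$
takes values in the ball of radius $2(\|s\|+\sum\|v_j\|)$. By Brouwer's theorem it has a fixed point in that ball, and there $s(z)=s$. Let $L\to\infty$. ∎

**Corollary 5.2.** *For every frame $v$, every $t\in[0,t_0]$ and every $s\in E$,*
$$\int_{K(v)}e^{\langle s,x\rangle-t^2\|x\|^2/2}dx\ge A_t^d\,e^{D(v)/160}.$$

*Proof.* Take $g$ from Lemma 4.1. As in Vaaler's argument for the cube [16], we replace the factors $f_t(x_j)$ by $g(x_j)$ one at a time. If the integral is finite and $v_j\ne0$, it has the form $\int f_th$, where $h$ is the log-concave marginal of the other factors. By Lemma 4.1, no replacement increases the infimum over $s\in E$.

Now apply Lemma 5.1 with $W:=\frac12Q\operatorname{diag}(\sigma)Q$. This is allowed, because $2W_{jj}\le\sigma_j+\sum_{i\ne j}Q_{ij}^2\le2\sigma_j$. We have $\|W\|\le\frac12$ and $\operatorname{tr}W=D(v)/2$. So Lemma 2.4 gives
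$$\Psi_\kappa(W)\ge\tfrac{0.077}4\cdot\tfrac23\operatorname{tr}W\ge D(v)/160. \qquad∎$$

## 6 Minimizing the spread (over simplices)

**Lemma 6.1.** *Let $v$ be a frame such that $K^+:=K(v_1,\dots,v_k)$ is bounded, and let $\theta:=\sum_{j>k}\sigma_j$. There are $q\in\Delta_k$ and $\rho\ge1$ such that*
$$\Omega(K^+)\ge\Omega(\rho S)\qquad\text{and}\qquad\frac1{\rho^2}\le\frac kd\cdot\frac{1-\|q\|^2-k\theta\min_jq_j^2}{1+n\|\sum q_jv_j\|^2}. \tag{6.1}$$

*Proof.* All indices here are at most $k$. Put $w_j:=(\sqrt n\,v_j,1)$. The cone $\mathcal C:=\{y\mid\langle w_j,y\rangle\ge0\text{ for all }j\}$ is generated by $K^+\times\{\sqrt n\}$. So its Gaussian measure is a fixed multiple of $\Omega(K^+)$.

Let $z$ be the point of least norm in the convex hull of the vectors $w_j/\|w_j\|$. Write $\|z\|=\sin r$ with $0<r<\pi/2$. Then $\langle z,w_j\rangle\ge\|z\|\|w_j\|\sin r$. Hence the slice of $\mathcal C$ orthogonal to $z$ at height $y>0$ contains the ball of radius $y\tan r$ about the axis. Apply Fact 2.2 to each slice and integrate over $y$. This gives $\Omega(K^+)\ge\Omega(\rho S)$, where $\rho\sqrt{k/d}=\sqrt n\tan r$.

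Write $z=\sum q_jw_j/\sum q_j\|w_j\|$ with $q\in\Delta_k$. By the Cauchy–Schwarz inequality,
$$\cot^2r\le\frac{1+n\sum q_j\sigma_j}{1+n\|\sum q_jv_j\|^2}-1=\frac{n\sum_{i<j}q_iq_j\|v_i-v_j\|^2}{1+n\|\sum q_jv_j\|^2}.$$
The $v_j$ are projections of coordinate vectors, so the numbers $2-\|v_i-v_j\|^2$ are nonnegative. Their sum over $i<j$ is $k\theta+\|\sum v_j\|^2$. This proves (6.1). Since $\|q\|^2\ge1/k$, it also gives $\rho\ge1$. ∎

Suppose that a central section is a simplex. After reordering, $K=K^+$, so $\Omega(K)\ge\Omega(S)$. Equality forces $\rho=1$, hence $q=\mathbf 1/k$ and $\theta=0$. Then $E\subseteq\mathbf 1^\perp$ is supported on $k$ coordinates, and the section is face-parallel. This proves Theorem 1.1(i).

Assume from now on that part (ii) is false. By part (i), there is a sequence of central sections such that
$$n\to\infty,\qquad K\text{ is not a simplex},\qquad\Omega(K)\le\Omega(S). \tag{6.2}$$
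After passing to a subsequence, either $d\ge2$ is constant or $d\to\infty$.

## 7 Minimizing the spread (with $d$ fixed)

For fixed $d$, the limit of $\Omega$ as $n\to\infty$ is volume, so we first solve the limit problem. Let $\mathcal V$ be the set of infinite sequences $(v_j)$ in $\mathbb R^d$ with nonincreasing norms and $\sum v_jv_j^T\preceq I$. Since $\|v_j\|^2\le d/j$, this set is compact under termwise convergence. An interior point of the limiting $K(v)$ eventually belongs to the approximating sets. So $|K(v)|$ is lower semicontinuous, by Fatou's lemma.

**Lemma 7.1.** *Let $d\ge2$. Every minimizer of $|K(v)|$ over $\mathcal V$ has exactly $k$ nonzero vectors, and $K(v)$ is an orthogonal image of $S$.*

*Proof.* We vary the frame, as is done for the cube in [9]. A minimizing $K$ is bounded, so it is a polytope. Keep one vector for each facet, and let $H\preceq I$ be the sum of their $v_jv_j^T$. Multiplying these vectors by $H^{-1/2}$ multiplies the volume by $(\det H)^{1/2}$. Thus $H=I$. So the kept vectors form a frame, and all others vanish.

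Fix $j$. Let $h$ be the density of $-\langle v_j,X\rangle$, where $X$ is uniform on $K$. Let $K_y$ arise from $K$ by replacing $v_j$ with $v_j/y$. Renormalizing as above shows that
$$|K_y|\ge(1-\sigma_j+\sigma_j/y^2)^{-1/2}|K|,$$
with equality at $y=1$. Differentiation gives $h(1)=\sigma_j$. So the $j$th facet has area $\sigma_j\|v_j\||K|$. Minkowski's relation then gives $\sum\sigma_jv_j=0$, that is, $\sigma\in F$.

By log-concavity, $h(y)\ge\sigma_j(h(0)/\sigma_j)^{1-y}$ on $[0,1]$. Comparing second-order terms as $y\uparrow1$ gives $h(0)\le\sigma_je^{3(1-\sigma_j)}$. The projections of $v$ onto $v_j^\perp$ form a frame, so Corollary 5.2 gives $|K\cap v_j^\perp|\ge e^{d-1}$. Therefore
$$\sigma_j^{3/2}e^{3(1-\sigma_j)}\ge\sqrt{\sigma_j}\,h(0)\ge\frac{e^{d-1}}{|S|}>\frac{\sqrt{2\pi}}{e^2}>\frac13 .$$
The left side is increasing on $(0,\frac12]$ and is less than $0.33$ at $\frac3{40}$. Hence $\sigma_j>a:=\frac3{40}$.

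Define $b\in(0,1)$ by $b^2/(1-b)=\|\sigma\|^2$. Since $\sigma\in F$, we have $\sigma_j^2/\|\sigma\|^2\le Q_{jj}=1-\sigma_j$, so $\sigma_j\le b$. The matrix
$$W:=\frac{\sigma\sigma^T+abQ}{a+b-ab}\qquad\text{satisfies}\qquad W_{jj}-\sigma_j=\frac{(\sigma_j-a)(\sigma_j-b)}{a+b-ab}\le0 .$$
On $F$, the operator $I+W$ has the eigenvalue $\lambda:=1/(1-b)$ once. Its other $m-1$ eigenvalues equal $\lambda'$, where $1-1/\lambda'=ab/(a+b)$. Direct expansion shows
$$k-\lambda=\sum\Big(1-\frac{\sigma_j}b\Big)\sigma_j,\qquad m-1=\sum\Big(1-\frac{\sigma_j}b\Big)\Big(1+\frac{1-b}b\sigma_j\Big). \tag{7.1}$$
Comparing terms gives $0\le k-\lambda\le(m-1)b/(2-b)$. Lemma 5.1, applied to $g_{1,1}$, and Lemma 2.4 now yield
$$\begin{aligned}\log\frac{|K|}{|S|}&\ge(m-1)\big(\mu(1)-\mu(\lambda')\big)-\big(\mu(\lambda)-\mu(k)\big)\\&\ge\frac{(m-1)b}{12k(a+b)}\Big[0.924\,ka-\frac{(1-b)(a+b)}{2-b}\Big].\end{aligned}$$
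The first term in the bracket exceeds $0.2$, because $k\ge3$. The second is at most $3+a-2\sqrt{2+a}<0.2$. Since $|K|\le|S|$, we get $m=1$. By (7.1), all $\sigma_j$ equal $b$. Hence $F=\mathbb R\mathbf 1$, as required. ∎

Suppose that $d$ is constant in (6.2). Order the frames by norm and pass to a limit in $\mathcal V$. By Fatou's lemma, the limit has volume at most $|S|$, so Lemma 7.1 describes it. Hence the first $k$ vectors eventually define uniformly bounded simplices, while $\max_{j>k}\|v_j\|\to0$. The remaining constraints are then redundant. So $K$ is a simplex, contrary to (6.2).

## 8 Minimizing the spread (concluded)

It remains to treat $d\to\infty$. Let $L_t(s):=\int f_t(y)e^{-sy}dy$, and let $\lambda_t$ be its minimizer. Let $Y_1,Y_2,\dots$ be independent with the centered density $f_t(y)e^{-\lambda_ty}/A_t$, and let $V_t$ be their variance. On $[0,t_0]$, the functions $\lambda_t,A_t,V_t$ are continuous and positive, and the third absolute moment of $Y_1$ is bounded.

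As in Webb's formula [17], $Z_t(S)/A_t^k$ is the density of $k^{-1/2}(Y_1+\dots+Y_k)$ at $0$. The central limit theorem and Fact 2.3(c) give, uniformly on $[0,t_0]$,
$$Z_t(S)=(1+o(1))\,A_t^k\,(2\pi V_t)^{-1/2}\le CA_t^d. \tag{8.1}$$

**Lemma 8.1.** *Fix $m\ge0$ and $\eta\in(0,1]$. Consider a sequence of frames with $d\to\infty$ and $N=d+m$, and numbers $t\in[0,t_0]$, such that $Z_t(K(v))\le e^\eta Z_t(S)$. For large $d$ there are $\hat\sigma_j\in[\sigma_j,1]$ with*
$$\max_j(\hat\sigma_j-\sigma_j)\to0,\qquad\sum\hat\sigma_j=k,\qquad\sum\hat\sigma_j(1-\hat\sigma_j)\le C\eta .$$
*If $m=1$, then also $\|\sum v_j\|^2\le C\eta$ for large $d$. The constant $C$ does not depend on $m$.*

*Proof.* We drop the subscript $t$. The vector $w:=\sum v_j$ is the projection of $\mathbf 1$ onto $E$. Write $\lambda w=s\omega$, with $s\ge0$ and a unit vector $\omega\in E$. Let $p$ be the density of $(\langle\omega,Y\rangle,QY)$ on $\mathbb R\times F$, where $Y=(Y_1,\dots,Y_N)$. Then
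$$Z_t(K(v))=A^N\int e^{sz}p(z,0)\,dz. \tag{8.2}$$
By (8.1) and Fact 2.3(b), $s$ is bounded. Hence $m\ge1$, and the unit vector $\zeta:=(\mathbf 1-w)/\|\mathbf 1-w\|\in F$ satisfies $\|\zeta\|_\infty\to0$.

Let $\hat v$ be the frame of $E\oplus\mathbb R\zeta$, so that $\hat\sigma_j=\sigma_j+\zeta_j^2$. Let $\bar p$ be the marginal of $p$ obtained by integrating along $\zeta$. Corollary 5.2 for $\hat v$, with the linear term $-\lambda Q\mathbf 1$, states that
$$A^N\int e^{sz}\bar p(z,0)\,dz\ge A^ke^{D(\hat v)/160}. \tag{8.3}$$

Choose orthonormal coordinates in $F$ with $\zeta$ last. It suffices to consider subsequences along which $t$, $s$ and $p$ converge. We claim that the limit of $p$ is the product of $p_\infty:=\lim\bar p$ and the $N(0,V)$ density.

Let $\phi$ be the characteristic function of $Y_1$. Let $\xi\perp\zeta$ have bounded norm, and fix $y\in\mathbb R$. Put $J:=\{j\mid\xi_j^2>\|\zeta\|_\infty\}$. Then $\sum_J\zeta_j^2\le\|\xi\|^2\|\zeta\|_\infty\to0$. So $\sum_J\zeta_jY_j\to0$ in $L^2$, and $\sum_{j\notin J}\xi_j\zeta_j\to0$. Off $J$, use $\log\phi(x)=-Vx^2/2+O(|x|^3)$. This gives
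$$\prod\phi(\xi_j+y\zeta_j)=e^{-Vy^2/2}\prod\phi(\xi_j)+o(1),$$
which proves the claim.

The origin is interior to the supports of the limits. So by Fact 2.3(c), $p(z,0)$ and $\bar p(z,0)$ converge for all but two values of $z$. Fatou's lemma, (8.1) and (8.2) give
$$\int e^{sz}p_\infty(z,0)\,dz\le e^\eta .$$
By Fact 2.3(d) and (8.3), $\limsup D(\hat v)\le160\eta$. If $m=1$, then $p_\infty$ is a centered probability density on $\mathbb R$. By Fact 2.3(b), the last integral is then at least $1+cs^2$. ∎

Given $\varepsilon\in(0,\frac12)$, call $v_j$ *long* if $\sigma_j\ge\varepsilon$ and *short* otherwise. Let $K^+\supseteq K=K(v)$ be the polyhedron defined by the long vectors. Let $\theta$ be the sum of $\sigma_j$ over the short ones.

**Lemma 8.2.** *Let $M\ge1$, and let $\varepsilon$ be small in terms of $M$. Let $d\ge2$ and $0<t\le t_0$. Let $K'$ be convex, with $K\subseteq K'\subseteq K^+$ and $Z_t(K')\le MA_t^d$. Then*
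$$Z_t(K)\ge(1-\varepsilon^2\theta)Z_t(K'). \tag{8.4}$$
*Moreover, whenever $0\preceq R\preceq\frac12I$,*
$$Z_t\big((I-R)^{1/2}K'\big)\le e^{5M^2\|R\|}Z_t(K'). \tag{8.5}$$

*Proof.* Let $X$ have density $e^{-t^2\|x\|^2/2}/Z_t(K')$ on $K'$, and let $\omega$ be a unit vector. By Corollary 5.2 in $\omega^\perp$, the density of $\langle\omega,X\rangle$ at $0$ is at least $1/(eM)$. Its survival function is log-concave, so
$$\mathbb P(\langle\omega,X\rangle\ge r)\le e^{-r/(eM)}\qquad(r\ge0).$$
A short constraint is thus violated with probability at most $e^{-1/(eM\sqrt{\sigma_j})}\le\sigma_j^3\le\varepsilon^2\sigma_j$. This proves (8.4). The tail bound also shows that $\bar x:=\mathbb EX$ has norm at most $eM$.

The Gaussian measure of $tK'-s$ is log-concave in $s$. Hence $\mathbb Ee^{\langle s,tX\rangle}\le e^{\langle s,t\bar x\rangle+\|s\|^2/2}$. Averaging over $s\sim N(0,R)$ gives
$$\frac{Z_t((I-R)^{1/2}K')}{Z_t(K')}=\det(I-R)^{1/2}\,\mathbb Ee^{t^2\langle RX,X\rangle/2}\le e^{t^2\langle R(I-R)^{-1}\bar x,\bar x\rangle/2}.$$
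This implies (8.5). ∎

We return to (6.2), now with $d\to\infty$. Below, $\varepsilon$ is a small absolute constant, the constants $c,C$ do not depend on it, and $d$ is large.

### Counting the long vectors

Consider the probability measure $Z_t(S)\,d\tau(t)/\Omega(S)$. If $n=k$, it is the law of the mean of $k$ independent half-normal variables, as the decomposition $\mathbb R^k_+=\bigcup_{t\ge0}t(S+\mathbf 1)$ shows. Increasing $n$ multiplies its density by a decreasing function. Since $\sqrt{2/\pi}<0.8<t_0$, Gaussian concentration gives
$$\int_{0.8}^\infty Z_t(S)\,d\tau\le e^{-cd}\,\Omega(S). \tag{8.6}$$

By (3.1) and (6.2), some $t\in(0,t_0]$ therefore satisfies
$$Z_t(K)\le(1+o(1))Z_t(S)\le CA_t^d .$$
Corollary 5.2 gives $D(v)\le C$. So $\theta\le2D(v)\le C$, and there are at most $d+C/\varepsilon$ long vectors.

By (8.4), none of the sets $K'=K^+\cap rK$, $r\ge1$, can satisfy $Z_t(K')=2Z_t(K)$. By continuity, $Z_t(K^+)\le2Z_t(K)$. So Lemma 8.2 applies to $K^+$ itself, and
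$$Z_t(K^+)\le e^{C\varepsilon^2}Z_t(S). \tag{8.7}$$

Let $R$ be the sum of $v_jv_j^T$ over the short vectors. Split it as $R=R_1+R_2$, where $R_1$ is the spectral part with eigenvalues at least $\varepsilon^2$. Take an orthonormal eigenbasis of the range of $R_1$. For each basis vector $\omega$, with eigenvalue $r$, add four copies of $\frac12\sqrt r\,\omega$ to the long vectors. Then multiply all these vectors by $(I-R_2)^{-1/2}$.

The result is a frame $\tilde v$ with at most $d+C/\varepsilon^2$ members, and $K(\tilde v)\subseteq(I-R_2)^{1/2}K^+$. Pass to a subsequence on which the number of members minus $d$ is constant. By (8.5) and (8.7), Lemma 8.1 applies with $\eta=C\varepsilon^2$. It gives
$$\sum\min\{\hat\sigma_j,1-\hat\sigma_j\}\le C\varepsilon^2<\varepsilon .$$
A long vector has $\hat\sigma_j\ge\varepsilon$, and hence $\hat\sigma_j>\frac12$. An added vector has $\hat\sigma_j\le\frac14+o(1)$. Since $\sum\hat\sigma_j=k$, there are exactly $k$ long vectors, say $v_1,\dots,v_k$. The same bound shows that $\operatorname{tr}R_1\le C\varepsilon^2$, so $\|R\|\le C\varepsilon^2\le\frac12$.

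Now apply (8.5), (8.7) and Lemma 8.1 with $m=1$ to the frame $((I-R)^{-1/2}v_j)_{j\le k}$. This gives
$$\|v_1+\dots+v_k\|\le C\varepsilon\le\tfrac14 .$$

The map $q\mapsto\sum_{j\le k}q_jv_j$ has a one-dimensional kernel, and its nonzero singular values are at least $1/\sqrt2$. So the projection $\ell$ of $\mathbf 1\in\mathbb R^k$ onto the kernel satisfies
$$\|\ell-\mathbf 1\|\le\tfrac12. \tag{8.8}$$
For $x\in K^+$, the numbers $p_j:=1+\langle v_j,x\rangle\ge0$, $j\le k$, satisfy $\sum\ell_jp_j=\sum\ell_j$. Hence $\sum p_j\le3k$ and $\|x\|\le6k$. Thus $K^+$ is a simplex. Since $K$ is not a simplex, some short constraint cuts $K^+$. Consequently
$$\theta\ge\frac1{36k^2}. \tag{8.9}$$

### The loss caused by the short vectors

For every $t\in[0,t_0]$,
$$Z_t(K^+)\le\det(I-R)^{-1/2}\int_{\ell^\perp}\prod_{j\le k}f_t(y_j)\,dy\le C\prod_{j\le k}L_t(\lambda_t\ell_j)\le CA_t^d .$$
For the second inequality, note that $\det(I-R)\ge e^{-2\theta}$. The integral, divided by $\prod L_t(\lambda_t\ell_j)$, is the value at $0$ of a one-dimensional marginal of the product density $\prod f_t(y_j)e^{-\lambda_t\ell_jy_j}/L_t(\lambda_t\ell_j)$. This marginal has variance at least $c$ by (8.8), so Fact 2.3(b) bounds it. The third inequality follows from (8.8) and Taylor's formula at the minimizer $\lambda_t$.

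Also $Z_t(K^+)\ge A_t^d$ by Corollary 5.2. So $Z_t(K^+)$ and $Z_t(S)$ agree up to constant factors on $[0,t_0]$.

Let $h$ be the density of $Z_t(K^+)\,d\tau/\Omega(K^+)$. It is log-concave, being a marginal of a Gaussian measure restricted to a convex cone. By (8.6),
$$\int_{0.8}^{t_0}h\le Ce^{-cd}\int_0^{0.8}h .$$
So there are $0<t'<t''\le t_0$ with $h(t'')\le Ce^{-cd}\min\{1,h(t')\}$. By log-concavity, $h(t)\le h(t'')e^{t''-t}$ for $t\ge t''$. Hence $\int_{t_0}^\infty h\le Ce^{-cd}$. Integrating (8.4) over $(0,t_0]$ now gives
$$\Omega(K)\ge(1-\varepsilon^2\theta)(1-Ce^{-cd})\,\Omega(K^+). \tag{8.10}$$

### The gain caused by the short vectors

Take $q$ and $\rho$ from Lemma 6.1. If $\|\sum q_jv_j\|\ge1/(8k)$, then (6.1) gives $\rho^2\ge1+1/(64k)$.

Otherwise $kq$ lies within distance $\sqrt2/8$ of a multiple of $\ell$. Summing coordinates shows that the multiplier tends to $1$. By (8.8), $q_j\ge1/(4k)$ for all $j$. Then (6.1) gives $\rho^{-2}\le1-\theta/(16d)$.

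Since $\theta\le C$, in both cases $\rho^2\ge\rho_1^2:=1+c\theta/k$.

Let $X$ have density proportional to $(1+\|x\|^2/n)^{-k/2}$ on $S$. This weight decreases with $\|x\|$, so $\mathbb E\|X\|^2$ is at most the uniform average $kd/(k+1)\le n$. Hence $U:=\|X\|^2/(n+\|X\|^2)$ has mean at most $\frac12$. By Jensen's inequality,
$$\frac{\Omega(K^+)}{\Omega(S)}\ge\frac{\Omega(\rho_1S)}{\Omega(S)}=\rho_1^d\;\mathbb E\big(1+(\rho_1^2-1)U\big)^{-k/2}\ge\rho_1^d\Big(\frac{1+\rho_1^2}2\Big)^{-k/2}\ge e^{c\theta}.$$

Combining this with (8.10) gives
$$\log\frac{\Omega(K)}{\Omega(S)}\ge(c-2\varepsilon^2)\,\theta-Ce^{-cd}.$$
By (8.9), the right side is positive for small $\varepsilon$ and large $d$. This contradicts (6.2) and proves Theorem 1.1. ∎

## 9 An application to least squares

Consider a linear model with an intercept, fitted to pure noise. Theorem 1.1 gives the sharp lower bound for the probability that no fitted value is negative.

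**Corollary 9.1.** *Let $n\ge n_0$, and let $L\subseteq\mathbb R^n$ be a subspace of dimension $k\ge2$ containing $\mathbf 1$. Let $\hat Y$ be the orthogonal projection onto $L$ of a standard Gaussian vector. Then*
$$\mathbb P(\hat Y\in\mathbb R^n_+)\ge\frac{\Gamma(k/2)}{2\pi^{k/2}}\,\alpha_{n,k-1}.$$
*Equality holds if and only if $L$ is spanned by $\mathbf 1$ and the zero-sum vectors supported on some set of $k$ coordinates.*

*Proof.* The direction of $\hat Y$ is uniform on the unit sphere of $L$. So the probability is $\measuredangle(\Delta_n\cap L)$ divided by the area of that sphere. Apply Theorem 1.1. ∎
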